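# A Short Proof of Adaptive Convergence for Link Selection in Multi-Channel Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller repeatedly matches users to unreliable channels, sees only whether the chosen links worked, and seeks to maximize a concave nondecreasing utility of the average throughputs. Wijewardena, Neely and Luo proved that their Adaptive MAC algorithm is within $O(\sqrt{\log(T)/T})$ of optimal on every window of $T$ slots with constant link statistics. We give a short, self-contained proof of this theorem, for the same algorithm and all parameter values, with a slightly smaller bound. The argument consists of a queue bound, two telescoping sums that hold on every sample path, and one expectation. The algorithm's inner convex program enters through a single inequality. As a by-product, we show that a closed-form update achieves the same rate, where the earlier closed-form guarantee was $O(\sqrt[3]{\log(T)/T})$.

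## I. Introduction

Suppose $n$ users share $m$ channels over slots $t=1,2,\dots$. In slot $t$ a controller picks a matching of users to channels, with $Y_{ij}(t)=1$ when user $i$ gets channel $j$ and $Y_{ij}(t)=0$ otherwise. The state $S_{ij}(t)\in\{0,1\}$ of that link equals $1$ with an unknown probability $q_{ij}$, independently of the past and of the matching. Only the states of the chosen links are revealed. User $i$ delivers $X_i(t)=\sum_jY_{ij}(t)S_{ij}(t)$ packets.

Fix a window $\mathcal I=\{T_0,\dots,T_0+T-1\}$ on which the $q_{ij}$ are constant, and let
$$\bar X=\frac1T\sum_{t\in\mathcal I}X(t).$$
Given a utility $\phi$, we want to bound $\phi^{\rm opt}-\phi(\mathbb E\{\bar X\})$, where $\phi^{\rm opt}$ is the best long-run utility for these probabilities. The controller is not told $T_0$, and the links may behave arbitrarily outside $\mathcal I$. A guarantee of this kind is called *adaptive*. The main theorem of [1] is such a guarantee, and this paper simplifies its proof.

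### A. Related work

The model, the algorithm and the theorem are due to Wijewardena, Neely and Luo [1, Theorem 1]. Theirs is the only earlier proof we know. It follows the drift-plus-penalty method [2] and uses ten lemmas. It first bounds the utility of an auxiliary sequence $\gamma(t)$ and then transfers the bound to $X(t)$. Table I compares it with the present proof.

The ingredients used here have earlier sources. The deterministic queue bound is standard [1], [2]. Huang and Neely [3] measure the backlog from a Lagrange multiplier. Agrawal and Devanur [4], [5] handle a concave function of an average by Fenchel duality and online learning of the multipliers. Lemma 3 is their argument combined with Zinkevich's gradient descent estimate [6], written without conjugate functions.

Exponential weights on doubly stochastic matrices were analyzed by Helmbold and Warmuth [7], and under partial feedback in [8], [9]. Mixing with the uniform distribution comes from [10], [11], and telescoping the log-weights over a window follows [12]. Lemma 4 adapts these analyses.

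Section V builds on Ballu and Berthet's use of one Sinkhorn normalization per gradient step [13], an idea also present in [1]. Its rounding step and its use of Pinsker's inequality come from Altschuler, Weed and Rigollet [14].

**Table I. The two proofs.**

| Task | Proof in [1] | This paper |
|---|---|---|
| Benchmark | Lemma 1: von Neumann's completion theorem | Lemma 1: extend each matching to a permutation |
| Queue bound | Lemma 6 | Lemma 2 (same idea) |
| Utility | Lemmas 8, 10, 11: expected drift, Jensen's inequality for $\gamma$, transfer to $X$ by a Lipschitz extension of $\phi$ | Lemma 3: $\gamma$ cancels within each slot |
| Matching | Lemmas 2, 4, 5, 7, 9, 10: a quoted three-point inequality, a row-by-row variational inequality, further divergence bounds | Lemma 4: one derivative and scalar inequalities |

### B. Our Contributions

1. **A short proof.** We prove [1, Theorem 1] in full, using no result from the papers above. Two terms of the bound are halved and one disappears.
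2. **A closed-form variant with the fast rate.** Changing one inequality in the proof handles an algorithm with no inner matrix optimization. The main proof does not depend on this part.

### C. Notation

Write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector, and $[a]_+$ for the entrywise positive part. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ sums the absolute values of all entries. For matrices, $\langle A,C\rangle=\sum_{ij}A_{ij}C_{ij}$. The product $A\odot C$, quotients, logarithms, exponentials, inequalities and expressions such as $1-e^{A}$ are entrywise. Logarithms are natural, and $0\log0=0$.

### D. Definitions and Preliminaries

Let $s=\max\{n,m\}$. We pad all matrices to size $s\times s$, with $S_{ij}(t)=q_{ij}=0$ if $i>n$ or $j>m$. Let $\mathcal S^{\rm doub}$ be the set of doubly stochastic $s\times s$ matrices. The entries of any such matrix sum to $s$.

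To *sample from* $P\in\mathcal S^{\rm doub}$ is to draw a permutation matrix with mean $P$, using fresh randomness. This is possible by the Birkhoff–von Neumann theorem, which says that $P$ is a convex combination of permutation matrices.

### E. Assumptions

We use Assumption A1 of [1]. Their A2 concerns only computation.

**A1.** The function $\phi$ is concave and entrywise nondecreasing. At each $u\in[0,1]^n$ it has a supergradient $g$ with $|g_i|\le B$ for all $i$:
$$\phi(y)\le\phi(u)+g\cdot(y-u)\qquad\text{for all }y\in[0,1]^n.\tag{1}$$

**Note:** We may take $g\in[0,B]^n$. Indeed, let $y'$ be $y$ with the coordinates where $g_i<0$ raised to $1$. Then $\phi(y)\le\phi(y')\le\phi(u)+[g]_+\cdot(y-u)$.

## II. Problem Setup

Consider the system in which the probabilities $q_{ij}$ of the window hold forever. A *policy* chooses matchings $Y^*(t)$, each independent of $S(t)$, and obtains throughputs $X^*(t)$. Define
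$$\phi^{\rm opt}=\sup_{\text{policies}}\ \liminf_{N\to\infty}\ \phi\Big(\frac1N\sum_{t=1}^N\mathbb E\{X^*(t)\}\Big).$$
The further restrictions on a policy's information in [1] can only lower this value.

Call $(x,M)\in[0,1]^n\times\mathcal S^{\rm doub}$ *feasible* if
$$x_i\le\sum_jq_{ij}M_{ij}\qquad\text{for all }i\in[n].\tag{2}$$

**Lemma 1.** $\phi^{\rm opt}\le\sup\{\phi(x):(x,M)\text{ is feasible}\}$.

*Proof.* Fix a policy and $N$. Extend each $Y^*(t)$ to a permutation matrix by pairing the unused rows and columns in order. Let $M$ be the expected average of the first $N$ of these matrices. Since $\mathbb E\{X_i^*(t)\}=\sum_jq_{ij}\mathbb E\{Y^*_{ij}(t)\}$, the vector $x=\frac1N\sum_{t\le N}\mathbb E\{X^*(t)\}$ satisfies (2). ∎

## III. Intuition Behind the Proof

The algorithm keeps virtual queues $Q(t)$ with arrivals $\gamma(t+1)$ and service $X(t)$, and weighs utility by a parameter $V$. The usual Lyapunov function $\frac12\|Q\|^2$ gives information about $\phi(\gamma)$, whereas the theorem concerns $\phi(\bar X)$.

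We use $\frac12\|Q-Vg\|^2$ instead, where $g$ is a supergradient at the *realized* average $\bar X$. The shift adds $Vg\cdot(X-\gamma)$ to the drift. This exchanges the value of the tangent plane at $\gamma$ for its value at $X$, which averages to exactly $\phi(\bar X)$. The vector $g$ depends on the future, but that is harmless in a sample-path inequality.

What remains is the queue-weighted number of failures, $Q\cdot(\mathbf 1-X)$. This is exactly the loss seen by the matching update, so a second telescoping sum controls it.

## IV. Adaptive MAC Algorithm

**Algorithm 1** (Adaptive MAC [1]; parameters $V,\eta,\theta>0$ and $\varepsilon\in(0,1/2]$). Start from $P(1)=\frac1s\mathbf 1\mathbf 1^\top$ and $Q(1)=0\in\mathbb R^n$. In slot $t$:

1. Sample $Y(t)$ from $P(t)$ and set $\hat S_{ij}(t)=1-(1-S_{ij}(t))Y_{ij}(t)/P_{ij}(t)$.
2. Update the auxiliary vector and the queues:
$$\gamma(t+1)\in\arg\max_{\gamma\in[0,1]^n}\big[V\phi(\gamma)-Q(t)\cdot\gamma\big],\tag{3}$$
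$$Q(t+1)=[Q(t)+\gamma(t+1)-X(t)]_+.\tag{4}$$
3. Let
$$\tilde P(t+1)=\arg\min_{Z\in\mathcal S^{\rm doub}}\Big[-\sum_{i=1}^n\sum_{j=1}^sQ_i(t)\hat S_{ij}(t)Z_{ij}+\frac1\eta\Big\langle Z,\log\frac Z{P(t)}\Big\rangle\Big].\tag{5}$$
Take any $\hat P(t+1)\in\mathcal S^{\rm doub}$ with $\hat P(t+1)\ge e^{-\theta/s}\tilde P(t+1)$, and set
$$P(t+1)=(1-\varepsilon)\hat P(t+1)+\frac\varepsilon s\mathbf 1\mathbf 1^\top.\tag{6}$$

Throughout, $K=BV+1$.

**Theorem 1.** Let $T,T_0\in\mathbb N$, and let the $q_{ij}$ be constant on $\mathcal I$. For all admissible parameters, and whatever the links do outside $\mathcal I$, Algorithm 1 satisfies
$$\phi^{\rm opt}-\mathbb E\{\phi(\bar X)\}\le\frac n{2V}+\frac{2\varepsilon s+\theta}{\eta V}+\frac{\eta nsK^2}{2V}+\frac{s\log(s/\varepsilon)}{\eta VT}+\frac{nK^2}{2VT}.\tag{7}$$
The same bound holds for $\phi^{\rm opt}-\phi(\mathbb E\{\bar X\})$. It is $O(\sqrt{\log(T)/T})$ when $V=\Theta(\sqrt T)$, $\eta=\Theta(\sqrt{\log T}/T)$ and $\varepsilon,\theta=\Theta(1/T)$.

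**Note:** The bound in [1, Theorem 1] equals the right side of (7) plus $\frac n{2V}+\frac{\eta nsK^2}{2V}+\frac{nBK}T$, so that theorem follows.

### A. Preliminary Lemma

**Lemma 2.** $Q(t)\in[0,K]^n$ for all $t$.

*Proof.* Suppose $Q_i(t)>BV$. By (1), replacing a coordinate $\gamma_i>0$ by $0$ lowers $V\phi(\gamma)$ by at most $BV\gamma_i$, and it lowers $Q(t)\cdot\gamma$ by more. Hence (3) gives $\gamma_i(t+1)=0$, and $Q_i$ does not increase. If instead $Q_i(t)\le BV$, then $Q_i(t+1)\le BV+1$. Induction from $Q(1)=0$ completes the proof. ∎

### B. Analysis of the Algorithm

The next two lemmas hold on every sample path. The first uses only Step 2.

**Lemma 3.** For every $x\in[0,1]^n$,
$$VT\big[\phi(x)-\phi(\bar X)\big]\le\sum_{t\in\mathcal I}Q(t)\cdot(x-X(t))+\frac{nT}2+\frac{nK^2}2.$$

*Proof.* Let $g\in[0,B]^n$ satisfy (1) at $u=\bar X$, and put $F(t)=\frac12\|Q(t)-Vg\|^2$. Write $Q,X,\gamma$ for $Q(t),X(t),\gamma(t+1)$. By (3) and then (1),
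$$V\phi(x)-Q\cdot x\le V\phi(\gamma)-Q\cdot\gamma\le V\phi(\bar X)+Vg\cdot(\gamma-\bar X)-Q\cdot\gamma.$$
Taking the positive part in (4) cannot increase the distance to $Vg\ge0$, and $\|\gamma-X\|^2\le n$. Thus
$$F(t+1)-F(t)\le(Q-Vg)\cdot(\gamma-X)+\frac n2.$$
When we add these two inequalities, $\gamma$ cancels:
$$V\big[\phi(x)-\phi(\bar X)\big]+F(t+1)-F(t)\le Q\cdot(x-X)+Vg\cdot(X-\bar X)+\frac n2.$$
Now sum over $\mathcal I$. The terms $X(t)-\bar X$ add up to zero, and $F(T_0+T)\ge0$. Also $F(T_0)\le nK^2/2$, because $Q(T_0)$ and $Vg$ both lie in $[0,K]^n$. ∎

For the matching update, define the nonnegative loss matrix $L(t)$ by
$$L_{ij}(t)=Q_i(t)\big(1-\hat S_{ij}(t)\big)=\frac{Q_i(t)(1-S_{ij}(t))Y_{ij}(t)}{P_{ij}(t)}\quad\text{for }i\le n,\tag{8}$$
and $L_{ij}(t)=0$ for $i>n$.

**Lemma 4.** For every $M\in\mathcal S^{\rm doub}$,
$$\sum_{t\in\mathcal I}Q(t)\cdot(\mathbf 1-X(t))\le\sum_{t\in\mathcal I}\Big[\langle M,L(t)\rangle+\frac{\eta K}2\|L(t)\|_1\Big]+\frac{(2\varepsilon s+\theta)T+s\log(s/\varepsilon)}\eta.$$

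*Proof.* Drop the argument $t$, write $\tilde P=\tilde P(t+1)$, and put $R=P\odot e^{-\eta L}$. On $\mathcal S^{\rm doub}$, the objective in (5) equals $\frac1\eta\langle Z,\log(Z/R)\rangle-\sum_iQ_i$. Its minimizer $\tilde P$ has no zero entry, since otherwise the derivative toward the uniform matrix would be $-\infty$. The derivative toward $M$ is therefore $\frac1\eta\langle M-\tilde P,\log(\tilde P/R)\rangle$, and it is nonnegative. Hence
$$\Big\langle M,\log\frac{\tilde P}R\Big\rangle\ge\Big\langle\tilde P,\log\frac{\tilde P}R\Big\rangle\ge_{(a)}s-\|R\|_1=\langle P,1-e^{-\eta L}\rangle,\tag{9}$$
where (a) applies $a\log(a/b)\ge a-b$ to each entry.

By (8) and Lemma 2, $P_{ij}L_{ij}\le K$. Since $Y$ is a permutation matrix, (8) also gives $\langle P,L\rangle=Q\cdot(\mathbf 1-X)$. So $1-e^{-z}\ge z-z^2/2$, valid for $z\ge0$, yields
$$\langle P,1-e^{-\eta L}\rangle\ge\eta\,Q\cdot(\mathbf 1-X)-\frac{\eta^2K}2\|L\|_1.\tag{10}$$

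As $1-\varepsilon\ge e^{-2\varepsilon}$ on $[0,1/2]$, Step 3 gives $P(t+1)\ge e^{-2\varepsilon-\theta/s}\tilde P$. Combining this with (9), (10) and $\log(R/P)=-\eta L$, we get
$$\Big\langle M,\log\frac{P(t+1)}{P(t)}\Big\rangle\ge\eta\,Q\cdot(\mathbf 1-X)-\eta\langle M,L\rangle-\frac{\eta^2K}2\|L\|_1-2\varepsilon s-\theta.\tag{11}$$
Every $P(t)$ has entries in $[\varepsilon/s,1]$, so the left side telescopes over $\mathcal I$ to at most $s\log(s/\varepsilon)$. Dividing by $\eta$ proves the lemma. ∎

It remains to take an expectation.

*Proof of Theorem 1.* Fix a feasible pair $(x,M)$. Adding Lemmas 3 and 4 cancels the terms $Q(t)\cdot X(t)$:
$$\begin{aligned}VT\big[\phi(x)-\phi(\bar X)\big]\le{}&\sum_{t\in\mathcal I}\Big[\langle M,L(t)\rangle-Q(t)\cdot(\mathbf 1-x)+\frac{\eta K}2\|L(t)\|_1\Big]\\&+\frac{nT+nK^2}2+\frac{(2\varepsilon s+\theta)T+s\log(s/\varepsilon)}\eta.\end{aligned}\tag{12}$$
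Let $\mathcal H(t)$ be the history before slot $t$, which determines $P(t)$ and $Q(t)$. For $t\in\mathcal I$, the matrices $Y(t)$ and $S(t)$ are conditionally independent given $\mathcal H(t)$, with means $P(t)$ and $(q_{ij})$. Therefore
$$\mathbb E\{L_{ij}(t)\mid\mathcal H(t)\}=Q_i(t)(1-q_{ij})\le K\qquad\text{for }i\le n.\tag{13}$$
By (2) and (13), $\mathbb E\{\langle M,L(t)\rangle\mid\mathcal H(t)\}\le Q(t)\cdot(\mathbf 1-x)$ and $\mathbb E\{\|L(t)\|_1\}\le nsK$. So each summand in (12) has expectation at most $\eta nsK^2/2$.

Take expectations in (12), divide by $VT$, and apply Lemma 1. This gives (7), and concavity gives $\phi(\mathbb E\{\bar X\})\ge\mathbb E\{\phi(\bar X)\}$. With the stated parameters, $K=O(V)$ and $\eta V=\Theta(\sqrt{\log(T)/T})$, so every term of (7) is $O(\sqrt{\log(T)/T})$. ∎

## V. A Closed-Form Algorithm

To avoid solving (5), the authors of [1] give a second algorithm, Adaptive MAC.CF, and prove the rate $O(\sqrt[3]{\log(T)/T})$ for it. Our proof used (5) only to obtain (9). The following variant satisfies (9) up to a small error and keeps the faster rate. Unlike Adaptive MAC.CF, it retains the loss estimator and the mixing step of Algorithm 1.

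**Algorithm 2** (parameters $V,\eta>0$ and $\varepsilon\in(0,1/2]$). Start from $W(1)=\frac1s\mathbf 1\mathbf 1^\top$ and $Q(1)=0$. In slot $t$:

1. Let $c_1,\dots,c_s$ be the column sums of $W(t)$. Put $A_{ij}=W_{ij}(t)/\max\{1,c_j\}$ and $\delta=s-\|A\|_1$. Set
$$P(t)=A+\frac{(\mathbf 1-A\mathbf 1)(\mathbf 1-A^\top\mathbf 1)^\top}{\delta},$$
or $P(t)=A$ if $\delta=0$.
2. Perform Steps 1 and 2 of Algorithm 1, and form $L(t)$ by (8).
3. Let $R=W(t)\odot e^{-\eta L(t)}$. Normalize its columns, and then its rows, to sum to $1$. Call the result $\tilde W$, and set $W(t+1)=(1-\varepsilon)\tilde W+\frac\varepsilon s\mathbf 1\mathbf 1^\top$.

Each $W(t)$ is row stochastic with entries in $[\varepsilon/s,1]$. The vectors $\mathbf 1-A\mathbf 1$ and $\mathbf 1-A^\top\mathbf 1$ are therefore nonnegative, and each sums to $\delta$. Hence $P(t)\in\mathcal S^{\rm doub}$, $P(t)\ge A>0$ and $\|P(t)-A\|_1=\delta$. Steps 1 and 3 take $O(s^2)$ operations.

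**Theorem 2.** Under the hypotheses of Theorem 1, Algorithm 2 satisfies (7) with $\theta=0$ and with $\eta sK^2/(8V)$ added to the right side. The same choice of $V,\eta,\varepsilon$ gives the rate $O(\sqrt{\log(T)/T})$.

*Proof.* Fix $t$ and $M\in\mathcal S^{\rm doub}$. Since $\sum_jc_j=s$, we have $\delta=\sum_j[1-c_j]_+=\frac12\|c-\mathbf 1\|_1$. Pinsker's inequality states that $\sum_jp_j\log(p_j/p'_j)\ge\frac12\|p-p'\|_1^2$ for probability vectors $p,p'$. With $p=\mathbf 1/s$ and $p'=c/s$, it gives $-\sum_j\log c_j\ge2\delta^2/s$.

Column $j$ of $R$ sums to $c_j(1-u_j)$, where
$$u_j=\sum_i\frac{W_{ij}}{c_j}\big(1-e^{-\eta L_{ij}}\big)\ge\sum_iA_{ij}\big(1-e^{-\eta L_{ij}}\big).$$
Let $r_1,\dots,r_s$ be the row sums after the columns are normalized, so $\sum_ir_i=s$. Then $R_{ij}/\tilde W_{ij}=r_ic_j(1-u_j)$, and
$$\begin{aligned}\Big\langle M,\log\frac{\tilde W}R\Big\rangle&=-\sum_i\log r_i-\sum_j\log c_j-\sum_j\log(1-u_j)\\&\ge_{(a)}\frac{2\delta^2}s+\langle A,1-e^{-\eta L}\rangle\\&\ge_{(b)}\langle P,1-e^{-\eta L}\rangle-\eta\,\xi(t),\end{aligned}$$
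where $\xi(t)=\langle P-A,L\rangle-2\delta^2/(\eta s)$. Here (a) applies $-\log z\ge1-z$ to the first and third sums, and (b) uses $P\ge A$ and $1-e^{-z}\le z$.

This inequality replaces (9), while Lemmas 1–3 and (10) are unchanged. Since $W(t+1)\ge e^{-2\varepsilon}\tilde W$, we obtain (11) with $W(t+1)/W(t)$ on the left, with $\theta=0$, and with $\eta\,\xi(t)$ subtracted on the right. Thus (12) holds with $\theta=0$ and the extra term $\sum_{t\in\mathcal I}\xi(t)$.

Finally, $\mathcal H(t)$ determines $A$, $P(t)$ and $\delta$, so (13) gives
$$\mathbb E\{\xi(t)\mid\mathcal H(t)\}\le K\delta-\frac{2\delta^2}{\eta s}\le\frac{\eta sK^2}8.$$
The proof now ends as that of Theorem 1 does. ∎

## VI. Conclusions

The adaptive guarantee of [1] follows from two sample-path inequalities and the unbiasedness of the loss estimate. Centering the Lyapunov function at a scaled supergradient of the realized average removes the auxiliary variables slot by slot. The matching update is summarized by inequality (9). One column and one row normalization nearly satisfy that inequality, so the fast rate does not require an inner matrix optimization.
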